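\documentclass[12pt]{article}

\usepackage{amssymb,amsmath}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{\emph{#1}}:\\}

\begin{document}

\title{Estimating the noise and the size of generic MLP regression models with fewer observations than inputs.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
To know how much of a small mean square error is overfitting, one has to know the level of the noise. Residuals do not give this level when the number $n$ of observations is much smaller than the number $d$ of inputs. We show that, for a generic multilayer perceptron (MLP), the whole centered law of an independent, additive and integrable noise can be estimated as soon as $n/\sqrt d\to\infty$. The law of the inputs is unknown, with a bounded second moment matrix. The last hidden layer has a fixed number $k\geq2$ of tanh units, weights drawn from any density, and a known bound on the output weights. It reads a fixed number of features, which may be any functions of the input with an exponential moment and a non-vanishing correlation with the input. If the potentials of the units also contain a Gaussian component of known minimal size, a penalized criterion finds $k$ from the same sample, whatever the law of the noise. The order $\sqrt d$ is necessary for both tasks, while prediction requires the order $d$ already for Gaussian inputs. We prove consistency, without a rate.
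\end{abstract}

\section{Introduction}
An MLP fitted by least squares always explains a part of the noise. For unbounded weights, Fukumizu \cite{Fukumizu} shows that two redundant hidden units give a likelihood ratio of order at least $\log n$. For bounded weights, Rynkiewicz \cite{Rynkiewicz} bounds the overfitting without using the density of the noise, and deduces that penalized mean square error (MSE) criteria find the number of hidden units. That paper stresses that identifying a model is not the same goal as predicting with it. Its simulations also show that the residuals of a large network underestimate the noise when $n$ is small. In these works the number $d$ of inputs is fixed. If $n\leq d$ and the observed inputs are linearly independent, one hidden unit with free weights interpolates the data. The minimal MSE then says nothing about the noise or the architecture.

For linear regression, something can be done in this regime. If the covariance of the inputs is known, Dicker \cite{Dicker} and Verzelen and Gassiat \cite{VG} estimate the variance of the noise when $n/\sqrt d\to\infty$, and this order is optimal \cite{VV}. Kong and Valiant \cite{KV} extend this to the risk of the best linear predictor and to a Gaussian logistic model, and they ask for more general models. They also prove that an unknown covariance destroys the result: for each $\alpha<1$, some fixed accuracy cannot be reached with $d^\alpha$ observations, even for well conditioned Gaussian inputs. For non-linear regression with an unknown input law, estimators such as that of Devroye et al. \cite{Devroye} rely on nearest neighbors, which are far apart when $n<d$.

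In this paper, we show that a generic MLP is easier in this respect than a linear model. Under the assumptions of section 2, the law of the noise can be estimated when $n/\sqrt d\to\infty$. The estimator knows neither the law of the inputs, nor their covariance, nor the layers below the last hidden one, whose size is arbitrary. So the overfitting of any fitted model can be measured. If the potentials of the hidden units have a Gaussian component of known minimal size, the number of these units can be estimated too.

The method starts from the ratio $E[Xe^{itY}]/E[e^{itY}]$, a Fourier form of the inverse regression of Li \cite{Li}. The noise cancels in this ratio, which equals $E[Xe^{itf(X)}]/E[e^{itf(X)}]$, where $f$ is the MLP function. If these two entire functions have no common zero, the poles $t_j$ of the ratio are the zeros of the characteristic function of $f(X)$. They determine the law of $f(X)$ up to a translation; for instance $\Var f(X)=\sum_jt_j^{-2}$. The vector $E[Xe^{itY}]$ cannot be estimated when $n$ is much smaller than $d$, but the inner products of its values can.

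Identification through the absence of common zeros is classical in blind channel estimation (Xu et al. \cite{Xu}). Gassiat, Le Corff and Leh\'ericy \cite{GLL} use Hadamard's factorization in a related way, for deconvolution in fixed dimension. Our U-statistic is a Fourier version of those of \cite{Dicker,KV}. The main new step is that common zeros are absent for almost all weights, with no structural assumption on the law of the inputs. It rests on two heat equations, which come from the identity $\tanh'=1-\tanh^2$.

Section 2 gives the model and a contrast that replaces the MSE, and section 3 bounds this contrast. Section 4 proves the theorem on zeros. We apply it to the noise in section 5 and to the number of hidden units in section 6. In section 7, a Gaussian example shows that the sample size is optimal. The classical facts {\bf (F1)}--{\bf (F4)} of complex analysis are stated in the appendix.

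\section{The model}
Let $H:\R^d\to\R^r$ be a measurable map. An MLP function whose last hidden layer has $k$ units is
\[
f_\theta(x)=g_\theta(H(x)),\qquad g_\theta(h)=\sum_{j=1}^ka_j\tanh\left(w_j^Th+b_j\right),
\]
with $\theta=(a_j,w_j,b_j)_{j\leq k}\in\R^{k(r+2)}$. A linear map $H$ gives an MLP with one hidden layer. For a deeper network, $H$ is the output of the previous layers. We observe $n\geq2$ independent copies $(X_l,Y_l)$ of
\begin{equation}\label{model}
Y=f_\theta(X)+\varepsilon,
\end{equation}
where $\varepsilon$ is independent of $X$. The output bias is included in $\varepsilon$, which need not be centered. We also write $H$ for the random vector $H(X)$.

The true number $k^0\geq1$ of units, the integer $r$, the law of $\varepsilon$ and the constants $B,M$ below are fixed. The dimension $d$, the law of $X$ and the map $H$ may change with $n$ in any way. Put
\[
\delta_n=\sqrt{\frac1n+\frac d{n^2}}.
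\]
We make the following assumptions:
\begin{description}
\item{\bf (A1)} $E[XX^T]\preceq I_d$.
\item{\bf (A2)} $Ee^{|H|/M}\leq M$, and there is a unit vector $v\in\R^d$ such that $\xi=v^TX$ satisfies $|\Cov(H,\xi)|\geq1/M$.
\item{\bf (A3)} The parameter $\theta$ is drawn once, independently of the inputs and of the noise, from a fixed law with a Lebesgue density. Almost surely, $\sum_j|a_j|\leq B$.
\item{\bf (A4)} $n/\sqrt d\to\infty$, and the penalization weight $\lambda_n$ satisfies $\lambda_n\to0$ and $\lambda_n/\delta_n\to\infty$. For example, $\lambda_n=\sqrt{\delta_n}$.
\end{description}
The estimators use $B$. They do not use $H$, $v$, $r$, $M$ or any of the laws. Assumption {\bf (A3)} is what we mean by ``generic'': an arbitrarily small random perturbation of given weights is enough. In the consistency theorems, probabilities refer to both $\theta$ and the sample. Elsewhere $\theta$ is fixed.

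\subsection{A contrast which does not depend on the noise}
Let $\mathcal P$ be the set of probability laws on $[-B,B]$. It is compact for the weak topology, which is given by the Wasserstein distance $W_1$. For a law $\mu$, let $\varphi_\mu$ be its characteristic function and $\mu^c$ its centered translate. Let $\mu_n\in\mathcal P$ be the law of $f_\theta(X)$. For $s,t\in\C$, put
\[
\Psi_n(t)=E\left[Xe^{itf_\theta(X)}\right],\qquad K_n(s,t)=\Psi_n(s)^T\Psi_n(t).
\]
By {\bf (A1)} and the Cauchy--Schwarz inequality, $|\Psi_n(t)|\leq e^{B|\im t|}$. So $K_n$ belongs to the set
\[
\mathcal K=\left\{K\mbox{ entire on }\C^2:\ |K(s,t)|\leq e^{B(|\im s|+|\im t|)}\right\},
\]
which is compact for locally uniform convergence, by Montel's theorem. From the data we compute
\[
\hat\varphi(t)=\frac1n\sum_{l=1}^ne^{itY_l},\qquad
\hat K(s,t)=\frac1{n(n-1)}\sum_{l\neq m}X_l^TX_m\,e^{i(sY_l+tY_m)}.
\]
Write $\varphi^{\otimes}(s,t)=\varphi(s)\varphi(t)$, and let $\varphi_\varepsilon$ be the characteristic function of the noise. For real arguments, $E\hat\varphi=\varphi_{\mu_n}\varphi_\varepsilon$ and $E\hat K=K_n\varphi_\varepsilon^\otimes$. Our contrast is
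\begin{equation}\label{contrast}
\Delta_n(\mu)=\min_{K\in\mathcal K}\left\Vert\hat K\varphi_\mu^\otimes-K\hat\varphi^\otimes\right\Vert,\qquad\mu\in\mathcal P,
\end{equation}
where $\Vert\cdot\Vert$ is the norm of $L_2([0,1]^2)$. It is continuous in $\mu$ and in the data. All minimizers below are chosen measurably.

\section{A general bound for the contrast}
Let $e_n=\Vert\hat K-E\hat K\Vert+\Vert\hat\varphi^\otimes-(E\hat\varphi)^\otimes\Vert$. This quantity bounds the overfitting of the contrast over all of $\mathcal P$.

\head{Inequality}
{\it Under {\bf (A1)}, if $|f_\theta|\leq B$, then $Ee_n\leq4\delta_n$ and, for all $\mu\in\mathcal P$,}
\begin{equation}\label{bound}
\left|\Delta_n(\mu)-\min_{K\in\mathcal K}\left\Vert\varphi_\varepsilon^\otimes\left(K_n\varphi_\mu^\otimes-K\varphi_{\mu_n}^\otimes\right)\right\Vert\right|\leq e_n.
\end{equation}
{\it In particular $\Delta_n(\mu_n)\leq e_n$.}

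\head{Proof}
On the real square, $|K|\leq1$ and $|\varphi_\mu^\otimes|\leq1$, so (\ref{bound}) is the triangle inequality. The last claim follows by taking $K=K_n$.

Now expand the variance of $\hat K(s,t)$. There are $2n(n-1)$ pairs of terms with the same two indices. Each has a covariance of modulus at most $E(X_1^TX_2)^2\leq d$. There are $4n(n-1)(n-2)$ pairs with exactly one common index. Given the observation $l$ with this index, a term has a conditional mean of modulus $|X_l^Tu|$, where $u$ is $E[Xe^{isY}]$ or $E[Xe^{itY}]$. Since $|u|\leq1$, these covariances have modulus at most $1$. The other pairs are independent. Hence
\[
E|\hat K(s,t)-E\hat K(s,t)|^2\leq\frac{2d}{n(n-1)}+\frac4n\leq4\delta_n^2.
\]
Finally $E|\hat\varphi(t)-E\hat\varphi(t)|^2\leq1/n$, so the second term of $e_n$ has mean at most $2/\sqrt n$. $\blacksquare$

\medskip
We now make a reduction which is used in sections 5 and 6. To prove that an error probability tends to $0$, it is enough to do so along a subsequence of any given subsequence. By {\bf (A1)} and {\bf (A2)}, we may therefore assume that $(H,\xi)$ converges in law to a pair $(H_*,\xi_*)$. The variables $\xi$, $H$ and $\xi H$ are bounded in $L_{3/2}$, so they are uniformly integrable. With Fatou's lemma, this gives
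\begin{equation}\label{limit}
Ee^{|H_*|/M}\leq M,\qquad E\xi_*^2\leq1,\qquad\Cov(H_*,\xi_*)\neq0.
\end{equation}
By dominated convergence, it is then enough to treat Lebesgue-almost every fixed $\theta$. For such a $\theta$, let $\mu_*$ be the law of $g_\theta(H_*)$ and put
\[
\varphi_*(t)=E\left[e^{itg_\theta(H_*)}\right],\qquad\psi_*(t)=E\left[\xi_*e^{itg_\theta(H_*)}\right].
\]
Then $\mu_n\to\mu_*$, and $v^T\Psi_n(t)\to\psi_*(t)$ for all $t\in\C$. We call a sample \emph{good} if $e_n\leq\sqrt{\lambda_n\delta_n}$. By the inequality and {\bf (A4)}, the sample is good with probability tending to $1$. Along good samples, $e_n/\lambda_n\to0$.

\head{Lemma 1}
{\it Suppose that, along a subsequence of good samples, some laws $\mu_n'\in\mathcal P$ satisfy $\mu_n'\to\mu$ and $\Delta_n(\mu_n')\to0$. Then}
\begin{equation}\label{divide}
|\psi_*(t)\varphi_\mu(t)|\leq e^{B|\im t|}|\varphi_*(t)|,\qquad t\in\C.
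\end{equation}
{\it If $\varphi_*$ and $\psi_*$ have no common zero, $\varphi_\mu/\varphi_*$ is entire and of exponential type.}

\head{Proof}
Along a further subsequence, $K_n$ tends to some $K_*\in\mathcal K$, and the minimizer in (\ref{bound}) for $\mu_n'$ tends to some $K\in\mathcal K$. Since $\varphi_\varepsilon$ does not vanish near $0$, we get $K_*\varphi_\mu^\otimes=K\varphi_*^\otimes$ on a small real square, hence on $\C^2$. At $s=-\bar t$ this reads
\[
K_*(-\bar t,t)\,|\varphi_\mu(t)|^2=K(-\bar t,t)\,|\varphi_*(t)|^2.
\]
But $K_n(-\bar t,t)=|\Psi_n(t)|^2\geq|v^T\Psi_n(t)|^2$, so $K_*(-\bar t,t)\geq|\psi_*(t)|^2$. This gives (\ref{divide}). If there is no common zero, (\ref{divide}) shows that $\varphi_\mu/\varphi_*$ is bounded near each zero of $\varphi_*$. So it is entire, and it is of exponential type by {\bf (F1)}. $\blacksquare$

\section{Zeros of the characteristic function of an MLP}
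The next result shows that two generic units remove all the common zeros.

\head{Theorem 1}
{\it Let $H\in\R^r$ and $\xi\in\R$ be random, with $Ee^{c|H|}<\infty$ for some $c>0$, $E\xi^2<\infty$ and $\Cov(H,\xi)\neq0$. Let $F:\R^r\to\R$ be bounded and measurable, and put
\[
S=F(H)+a_1\tanh(w_1^TH+b_1)+a_2\tanh(w_2^TH+b_2).
\]
For Lebesgue-almost every $(a_j,w_j,b_j)_{j=1,2}$, the functions $E[e^{itS}]$ and $E[\xi e^{itS}]$ have no common zero $t\in\C$.}

\head{Proof}
The exceptional set is measurable, because the parameters with a common zero in a given closed disc form a closed set. Put $U_j=\tanh(w_j^TH+b_j)$. For fixed real $w_1,w_2$, the functions
\[
\Phi_m(z,u_1,u_2,b_1,b_2)=E\left[\xi^me^{zF(H)+u_1U_1+u_2U_2}\right],\qquad m=0,1,
\]
are holomorphic on $\Omega=\C^3\times\{\zeta\in\C:|\im\zeta|<\pi/2\}^2$. Indeed, $U_j$ is bounded uniformly in $H$ when $b_j$ stays in a compact subset of the strip. A common zero $t$ gives the common zero
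\begin{equation}\label{point}
(z,za_1,za_2,b_1,b_2),\qquad z=it\neq0,
\end{equation}
of $\Phi_0$ and $\Phi_1$. Let $\mathcal C_j$ be the closed set of the points of $\Omega$ such that $\Phi_0$ vanishes on the whole complex line through the point in the direction $u_j$.

\medskip\noindent
\emph{Step 1: the sets $\mathcal C_j$.} Suppose that the point (\ref{point}) is in $\mathcal C_2$. By uniqueness of Laplace transforms, the conditional mean of $e^{z(F(H)+a_1U_1)}$ given $U_2$ is zero. Since $U_2$ is a one-to-one function of $w_2^TH$,
\begin{equation}\label{moments}
E\left[(w_2^TH)^le^{z(F(H)+a_1U_1)}\right]=0\qquad\mbox{for all }l\geq0.
\end{equation}
The parameters for which (\ref{moments}) holds for some $z$ again form a countable union of closed sets. Fix $(a_1,w_1,b_1)$. The equation with $l=0$ leaves countably many values of $z$. For each of them, consider the measure with density $e^{z(F+a_1U_1)}$ with respect to the law of $H$. It is not zero and it has an exponential moment, so one of its moments is not zero. Hence one of the polynomials in $w_2$ in (\ref{moments}) is not identically zero, and $w_2$ lies in a null set. By Fubini's theorem and symmetry, for almost all parameters no point (\ref{point}) lies in $\mathcal C_1\cup\mathcal C_2$.

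From now on we fix $w_1,w_2$ with $\Cov(w_1^TH,\xi)\neq0$, which holds for almost every $w_1$. Put
\[
\mathcal Z=\{\Phi_0=\Phi_1=0\}\setminus(\mathcal C_1\cup\mathcal C_2).
\]
In steps 2 to 4 we suppose that $\mathcal Z$ contains a complex submanifold $V$ of dimension $4$, and we obtain a contradiction. We may replace $V$ by any non-empty open part of it.

\medskip\noindent
\emph{Step 2: two heat equations.} The direction $u_j$ is not tangent to $V$ on an open part of $V$. Otherwise $V$ would contain a small disc in this direction, and so it would meet $\mathcal C_j$. We may thus assume that both directions are transverse to $V$, and then that $u_1u_2\neq0$ on $V$. Put $u_j=x_j^2/4$ and $b=(b_1,b_2)$. We may assume that $V$ is a graph
\[
x_2=\chi(x_1,z,b)
\]
over a polydisc, with $\partial_{x_1}\chi\neq0$.

Since $\partial_{b_j}U_j=1-U_j^2$, we have $\partial_{b_j}\Phi_m=u_j(\Phi_m-\partial_{u_j}^2\Phi_m)$. In the new variables,
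\begin{equation}\label{heat}
L_j\Phi_m=0,\qquad L_j=\partial_{b_j}+\partial_{x_j}^2-\frac1{x_j}\partial_{x_j}-\frac{x_j^2}4,\qquad j=1,2.
\end{equation}
Let $\rho=x_2-\chi$. For a holomorphic function $A$ and $p\geq2$,
\[
L_2(\rho^pA)=p(p-1)\rho^{p-2}A+O(\rho^{p-1}).
\]
Hence \emph{a solution of $L_2\Phi=0$ near $V$ which is divisible by $\rho^2$ is identically zero.} In particular $\Phi_0$ vanishes exactly to the first order along $V$. We may assume that $\Phi_0/\rho$ has no zero near $V$. Then $\partial_{x_1}\Phi_0$ and $\partial_{x_2}\Phi_0$ do not vanish on $V$.

\medskip\noindent
\emph{Step 3: the quotient.} The function $q=\Phi_1/\Phi_0$ is holomorphic near $V$. On $V$, the equations $L_j(q\Phi_0)=0$ reduce to $2\,\partial_{x_j}q\,\partial_{x_j}\Phi_0=0$. So $\partial_{x_1}q=\partial_{x_2}q=0$ on $V$, and the restriction of $q$ to $V$ is a function $q_0(z,b)$ which does not depend on $x_1$. The difference $q-q_0$ vanishes on $V$ together with its $x_2$-derivative. Therefore
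\[
\Phi_1=q_0\Phi_0+R\,\Phi_0^3
\]
with $R$ holomorphic. Apply $L_j$, divide by $\Phi_0$ and restrict to $V$. We get
\begin{equation}\label{key}
\partial_{b_j}q_0=-6R\left(\partial_{x_j}\Phi_0\right)^2\quad\mbox{on }V,\qquad j=1,2.
\end{equation}

\medskip\noindent
\emph{Step 4: the contradiction.} Suppose first that $R=0$ on $V$. By (\ref{key}), $q_0$ depends only on $z$. Then $\Phi_1-q_0\Phi_0$ solves (\ref{heat}) and is divisible by $\rho^2$, so it is zero. Hence $\Phi_0\partial_{u_1}\Phi_1=\Phi_1\partial_{u_1}\Phi_0$ near $V$, and thus on the connected set $\Omega$. Taking $z=u_2=0$ and $b=0$, we find
\[
E\left[(\xi-E\xi)e^{u_1\tanh(w_1^TH)}\right]=0\qquad\mbox{for all }u_1.
\]
So $E[\xi\,|\,w_1^TH]=E\xi$, which contradicts $\Cov(w_1^TH,\xi)\neq0$.

We may therefore assume that $R$ has no zero on $V$. By (\ref{key}),
\[
(\partial_{x_1}\chi)^2=\left(\frac{\partial_{x_1}\Phi_0}{\partial_{x_2}\Phi_0}\right)^2=\frac{\partial_{b_1}q_0}{\partial_{b_2}q_0}
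\]
does not depend on $x_1$. Hence $\rho=x_2-\gamma x_1-\eta$, where $\gamma\neq0$ and $\eta$ are holomorphic functions of $(z,b)$ in a polydisc $D$. Now $\Phi_0$ is entire in $(x_1,x_2)$, so it vanishes on the whole line $\rho=0$ for each $(z,b)\in D$. Write $\Phi_0=\rho A$, with $A$ holomorphic on $\C^2\times D$. On this line, (\ref{heat}) gives
\[
\partial_{x_j}A=\left(\frac1{2x_j}-\frac{\partial_{b_j}\rho}{2\,\partial_{x_j}\rho}\right)A,\qquad j=1,2.
\]
Fix $(z,b)\in D$. The entire function $\alpha(x)=A(x,\gamma x+\eta)$ is not identically zero, and
\[
\frac{\alpha'(x)}{\alpha(x)}=\frac1{2x}+\frac\gamma{2(\gamma x+\eta)}+\mbox{a polynomial in }x.
\]
The residue of $\alpha'/\alpha$ at $0$ must be an integer, so $\eta=0$. The line then passes through the origin. Thus $E[e^{zF(H)}]=0$ for all $z$ in a disc. This is impossible, since this entire function equals $1$ at $z=0$.

\medskip\noindent
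\emph{Step 5: conclusion.} The set $\mathcal Z\cap\{z\neq0\}$ is an analytic subset of an open subset of $\C^5$, and its dimension is at most $3$. By {\bf (F4)}, its image under the map $(z,u_1,u_2,b)\mapsto(u_1/z,u_2/z,b)$ meets $\R^4$ in a null set. So, for almost every $(a_1,a_2,b_1,b_2)$, no point (\ref{point}) lies in $\mathcal Z$. Step 1 and Fubini's theorem complete the proof. $\blacksquare$

\medskip
If $k^0\geq2$, we apply the theorem to $(H_*,\xi_*)$, using (\ref{limit}) and taking for $F$ the sum of the other units. By Fubini's theorem, $\varphi_*$ and $\psi_*$ have no common zero for almost every $\theta$.

\section{Estimation of the noise}
By Lemma 1, a limit of laws with a vanishing contrast has all the zeros of $\varphi_*$, and possibly others. So we penalize the zeros. For $\mu\in\mathcal P$, let $t_j$ be the zeros of $\varphi_\mu$, counted with multiplicity. By Jensen's formula,
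\[
N_\mu(y):=\sum_{|t_j|<y}\log\frac y{|t_j|}=\frac1{2\pi}\int_0^{2\pi}\log|\varphi_\mu(ye^{i\omega})|\,d\omega\in[0,By].
\]
Put $J(\mu)=\int_0^\infty N_\mu(y)e^{-y}dy$. Then $0\leq J\leq B$, and $J$ is continuous on $\mathcal P$ by Hurwitz's theorem and dominated convergence. We define $\hat\mu$ as a minimizer on $\mathcal P$ of
\begin{equation}\label{pen}
\Delta_n(\mu)+\lambda_nJ(\mu).
\end{equation}
Let $\bar Y$ be the mean of the $Y_l$. The variance of the noise is estimated by
\[
\hat\sigma^2=\frac1n\sum_{l=1}^n(Y_l-\bar Y)^2-\Var(\hat\mu).
\]
Its centered law is estimated by a law $\hat\nu$ on $\R$ which minimizes, up to $1/n$,
\[
D_n(\nu)=\int_\R\left|e^{-it\bar Y}\hat\varphi(t)-\varphi_{\hat\mu^c}(t)\varphi_\nu(t)\right|^2e^{-t^2}dt.
\]
Finally, let $E_n(g)=\frac1n\sum_l(Y_l-g(X_l))^2$ be the MSE of a function $g$. Its overfitting is $E_n(f^0)-E_n(g)$, where $f^0=f_\theta+E\varepsilon$ is the regression function.

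\head{Theorem 2}
{\it Assume {\bf (A1)}--{\bf (A4)} and $k^0\geq2$. The following convergences hold in probability.
\begin{enumerate}
\item For every law of the noise, $W_1(\hat\mu^c,\mu_n^c)\to0$.
\item If $E|\varepsilon|<\infty$, then $\hat\nu$ tends weakly to the law of $\varepsilon-E\varepsilon$.
\item If $\sigma^2=\Var\varepsilon<\infty$, then $\hat\sigma^2\to\sigma^2$. Moreover, the difference between $\hat\sigma^2-E_n(g)$ and the overfitting of $g$ tends to $0$, uniformly over all functions $g$.
\end{enumerate}}

\head{Proof}
We use the reduction of section 3, and we fix a $\theta$ for which $\varphi_*$ and $\psi_*$ have no common zero.

If the first claim fails, there is a subsequence of good samples along which $\hat\mu\to\mu$ and $\mu^c\neq\mu_*^c$. By the definition of $\hat\mu$ and the inequality,
\[
\Delta_n(\hat\mu)+\lambda_nJ(\hat\mu)\leq e_n+\lambda_nJ(\mu_n).
\]
Hence $\Delta_n(\hat\mu)\to0$. Dividing by $\lambda_n$, we also get $J(\mu)\leq J(\mu_*)$. By Lemma 1, $\varphi_\mu=h\varphi_*$ with $h$ entire and of exponential type. A zero of $h$ would give $J(\mu)>J(\mu_*)$. So $h$ has no zero, and $h(t)=e^{ct}$ by {\bf (F1)}. The derivative at $0$ shows that $c/i$ is the difference of the means of $\mu$ and $\mu_*$. Thus $\mu^c=\mu_*^c$, a contradiction.

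Let $\nu$ be the law of $\varepsilon-E\varepsilon$. The first claim and the law of large numbers give $D_n(\nu)\to0$, hence $D_n(\hat\nu)\to0$. It follows that
\[
\int_\R|\varphi_{\mu_*^c}(t)|^2\,|\varphi_{\hat\nu}(t)-\varphi_\nu(t)|^2e^{-t^2}dt\longrightarrow0.
\]
The zeros of $\varphi_{\mu_*^c}$ are isolated and characteristic functions are bounded, so $\varphi_{\hat\nu}\to\varphi_\nu$ in $L_2(e^{-t^2}dt)$. By Parseval's formula, the integrals of smooth functions with compact support converge. This proves the second claim.

Finally, the empirical variance of the $Y_l$ is $\Var(\mu_n)+\sigma^2+o_P(1)$, and $\Var(\hat\mu)-\Var(\mu_n)\to0$. So $\hat\sigma^2\to\sigma^2$. The difference in the last claim is $\hat\sigma^2-E_n(f^0)$, which does not depend on $g$, and $E_n(f^0)\to\sigma^2$. $\blacksquare$

\medskip
Since the sequence of models is arbitrary, the theorem is uniform. Take $\lambda_n=\sqrt{\delta_n}$. For any accuracy and any confidence level, there is a constant $C$ such that $n\geq C\sqrt d$ observations are enough, for all $d$, all laws of $X$ and all maps $H$ satisfying {\bf (A1)} and {\bf (A2)}. The constant also depends on $B$, $M$ and the laws of $\theta$ and $\varepsilon$.

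The proofs use only the joint law of $(X,H)$, and never that $H$ is a function of $X$. So a bound on the covariance of $X$ can replace {\bf (A1)}: split the sample in two halves and use differences of inputs. One can also replace $X$ by any vector of known features that satisfies {\bf (A1)} and {\bf (A2)}; then $d$ is the number of these features.

\section{Estimation of the number of hidden units}
If the law of the inputs is completely free, one unit can produce any law on $(-B,B)$. So some regularity is needed to read $k^0$ in the law of the output. We assume:
\begin{description}
\item{\bf (A5)} $H$ has the law of $H_0+G$, where $H_0$ is arbitrary and $G$ is an independent standard Gaussian vector of $\R^r$. The Gram matrix of $w_1,\cdots,w_{k^0}$ is almost surely at least $\tau^2I$, for a known $\tau>0$.
\end{description}
For one hidden layer, this covers inputs $X=X_0+\kappa G_d$, where $G_d$ is a standard Gaussian vector independent of $X_0$ and $\kappa>0$ is fixed. Take $H(x)=U^Tx/\kappa$, where $U$ has orthonormal columns. The law of $X_0$ is unknown and is restricted only by {\bf (A1)} and {\bf (A2)}.

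Let $\mathcal M_k$ be the set of the laws of
\begin{equation}\label{Mk}
\sum_{j=1}^ka_j\tanh(Z_j+\tau G_j),\qquad a_j\geq0,\quad\sum_ja_j\leq B,
\end{equation}
where $Z$ is any random vector of $[-\infty,\infty]^k$ and the $G_j$ are standard Gaussian variables, independent of each other and of $Z$. The set $\mathcal M_0$ contains only the point mass at $0$. These sets increase with $k$, and they are compact as continuous images of compact sets. Under {\bf (A5)}, $\mu_n\in\mathcal M_{k^0}$, because $\tanh$ is odd. We define $\hat k$ as the smallest minimizer, over all $k\geq0$, of
\[
T_n(k)=\min_{\mu\in\mathcal M_k}\Delta_n(\mu)+\lambda_nk.
\]
No upper bound on $k^0$ is used.

Let $\mathcal R$ be the ring of the bounded continuous functions on $\{\re t\geq0\}$ which are holomorphic inside. It has no zero divisors. We consider finite sums $P=\sum_cP_c(t)e^{ict}$, with $c\in\R$ and $P_c\in\mathcal R$. We call $c$ a \emph{frequency} of $P$ if $P_c\neq0$.

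The function $P$ determines its coefficients. Indeed, suppose that a sum vanishes identically and that $c$ is its lowest frequency. Then $P_c(iy)$ decreases exponentially as $y\to+\infty$, so $P_c=0$ by {\bf (F2)}, a contradiction.

\head{Lemma 2}
{\it The characteristic function of (\ref{Mk}) is, for $\re t\geq0$,
\begin{equation}\label{freq}
\sum_{s\in\{-1,1\}^k}\Lambda_s(ta)\,e^{it\,s^Ta},
\end{equation}
where $\Lambda_s$ does not depend on $a$ and $t\mapsto\Lambda_s(ta)$ is in $\mathcal R$. If $Z$ is finite then, for almost every $a$, none of the numbers $\Lambda_s(a)$ is zero.}

\head{Proof}
Let $\phi_\tau$ be the density of $\mathcal N(0,\tau^2)$. For real $z$, the variable $\tanh(z+\tau G_1)$ has the density
\[
p(u;z)=\frac{\phi_\tau(\operatorname{artanh}u-z)}{1-u^2}.
\]
It is holomorphic on $\mathcal D=\C\setminus((-\infty,-1]\cup[1,\infty))$. It tends to $0$ at $\pm1$ and it is $O(|u|^{-2})$ at infinity. We move the segment $[-1,1]$ onto the two upward vertical half-lines from $\pm1$. For $\alpha>0$, this gives
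\[
Ee^{i\alpha\tanh(z+\tau G_1)}=\sum_{s=\pm1}e^{i\alpha s}\ell_s(\alpha,z),\qquad
\ell_s(\alpha,z)=-is\int_0^\infty e^{-\alpha y}p(s+iy;z)\,dy.
\]
On each half-line, the real and imaginary parts of $\zeta=\operatorname{artanh}u$ are monotone, and $\pi/4\leq\im\zeta\leq\pi/2$. Hence
\[
\int_0^\infty|p(s+iy;z)|\,dy=\int|\phi_\tau(\zeta-z)|\,|d\zeta|\leq e^{\pi^2/(8\tau^2)}\left(1+\frac\pi4\phi_\tau(0)\right).
\]
So the functions $\ell_s(\cdot,z)$ are in $\mathcal R$, with a bound which does not depend on $z$, and the formula extends to $\re\alpha\geq0$. It also holds for infinite $z$, if we put $\ell_s=1$ when $z$ has the sign $s$ and $\ell_s=0$ otherwise. Conditioning on $Z$, we get (\ref{freq}) with $\Lambda_s(a)=E\prod_j\ell_{s_j}(a_j,Z_j)$.

Suppose that $Z$ is finite. The function $p(u)=E\prod_jp(u_j;Z_j)$ is holomorphic on $\mathcal D^k$ and positive on $(-1,1)^k$. So $y\mapsto p(s+iy)$ is not identically zero on $(0,\infty)^k$. Up to a constant of modulus $1$, $\Lambda_s$ is the Laplace transform of this integrable function. It is therefore a non-zero analytic function on $(0,\infty)^k$, and its zeros form a null set. $\blacksquare$

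\medskip
The next lemma adapts Ritt's theorem on quotients of exponential sums \cite{Ritt} to coefficients in $\mathcal R$.

\head{Lemma 3}
{\it Let $\varphi$ be the characteristic function of (\ref{Mk}), where $Z$ is finite, $a_1,\cdots,a_k$ are linearly independent over $\mathbb Q$, and no $\Lambda_s(a)$ is zero. If $\mu\in\mathcal M_{k'}$ and $\varphi_\mu/\varphi$ is entire, then $k'\geq k$.}

\head{Proof}
Put $L=\sum_ja_j$. The frequencies of $\varphi$ are the $2^k$ distinct numbers $s^Ta$. Let $\Lambda\in\mathcal R$ be the coefficient of the lowest one, $-L$. The sum $P=e^{-iBt}\varphi_\mu$ has at most $2^{k'}$ frequencies, and none is positive.

We divide $P$ by $\varphi$. Start from $R=P$. As long as $R$ has a lowest frequency $c\leq-L$, replace $R$ by
\[
\Lambda R-R_c\,e^{i(c+L)t}\varphi.
\]
This removes $c$ and creates only frequencies in $(c,L]$. Every frequency that occurs is a frequency of $P$ plus a combination of the $2a_j$ with non-negative integer coefficients. Only finitely many such numbers are below $L$, so the process stops. We obtain
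\[
\Lambda^NP=Q\varphi+R,
\]
where $Q$ is a finite sum and the frequencies of $R$ lie in $[-L+\eta,L]$ for some $\eta>0$.

The function $R/\varphi=\Lambda^NP/\varphi-Q$ is continuous on $\{\re t\geq0\}$, holomorphic inside, and of exponential type by {\bf (F1)}. The vector $Z+\tau G$ has full support, so the support of (\ref{Mk}) contains $\pm L$. Hence $\varphi(iy)\geq C^{-1}e^{(L-\eta/4)|y|}$ for real $y$. It follows that $R(iy)/\varphi(iy)$ is $O(e^{-3\eta y/4})$ for $y>0$ and $O(e^{\eta|y|/4})$ for $y<0$. By {\bf (F2)}, $R=0$. So $Q\neq0$, and $P$ has the same frequencies as $Q\varphi$.

Fix $s\in\{-1,1\}^k$. On the $\mathbb Q$-vector space spanned by the $a_j$ and the frequencies of $Q$, choose a $\mathbb Q$-linear real function $\omega$ which is one-to-one on the frequencies of $Q$ and satisfies $s_j\omega(a_j)>0$ for all $j$. This is possible: the sign conditions define a non-empty open set of functions, and the other condition removes finitely many hyperplanes. Let $c_s$ be the frequency of $Q$ at which $\omega$ is largest.

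By maximality, $c_s+s^Ta$ can be written in only one way as a frequency of $Q$ plus a frequency of $\varphi$. So it is a frequency of $Q\varphi$, and different vectors $s$ give different frequencies. Hence $2^{k'}\geq2^k$. $\blacksquare$

\head{Theorem 3}
{\it Under {\bf (A1)}--{\bf (A5)}, for every $k^0\geq1$ and every law of the noise, $P(\hat k=k^0)\to1$.}

\head{Proof}
We use the reduction of section 3. For good samples and large $n$,
\[
T_n(k^0)\leq e_n+\lambda_nk^0<\lambda_n(k^0+1),
\]
so $\hat k\leq k^0$. Suppose that $\hat k<k^0$ along a subsequence of good samples. Then some laws $\mu_n'\in\mathcal M_{k^0-1}$ satisfy $\Delta_n(\mu_n')\leq T_n(k^0)\to0$. By compactness we may assume that $\mu_n'\to\mu\in\mathcal M_{k^0-1}$, and Lemma 1 applies.

Let $k^0\geq2$. For almost every $\theta$, Theorem 1 and Lemma 1 show that $\varphi_\mu/\varphi_*$ is entire. The laws of $H_0$ are tight, so $H_*$ also has the form given in {\bf (A5)}. Thus $\mu_*$ is the law of a sum (\ref{Mk}) with weights $|a_j|$ and a finite $Z$. The law of $Z$ depends only on the $w_j$, the $b_j$ and the signs of the $a_j$. By Lemma 2 and Fubini's theorem, $\varphi_*$ satisfies the assumptions of Lemma 3 for almost every $\theta$. This gives $k^0-1\geq k^0$, a contradiction.

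Let $k^0=1$. Then $\varphi_\mu=1$. By (\ref{divide}), $h=\psi_*/\varphi_*$ is entire and $|h(t)|\leq e^{B|\im t|}$. Since $g_\theta(H_*)$ is bounded, the Cauchy--Schwarz inequality gives
\[
|h(iy)|\leq\frac{\varphi_*(2iy)^{1/2}}{\varphi_*(iy)}=e^{o(|y|)}.
\]
By {\bf (F3)}, $h$ is constant, so $E[\xi_*\,|\,g_\theta(H_*)]$ is constant. If $a_1\neq0$, this implies $\Cov(w_1^TH_*,\xi_*)=0$. By (\ref{limit}), this is false for almost every $\theta$. $\blacksquare$

\section{A Gaussian example}
We now check that the sample size cannot be improved, even when the law of the inputs is known. Let $X\sim\mathcal N(0,I_d)$ and $H(x)=U^Tx$, where $U$ is a $d\times r$ matrix with orthonormal columns. For every $U$, assumptions {\bf (A1)}, {\bf (A2)} and the first part of {\bf (A5)} hold. We draw $U$ uniformly at random. Let $G\sim\mathcal N(0,I_r)$.

Take two parameters $\theta$ and $\theta'$, possibly with different numbers of units. Let $P_n$ be the law of the sample when the parameter is $\theta$ and the noise has the law of $g_{\theta'}(G)$. Let $P_n'$ be the law obtained by exchanging $\theta$ and $\theta'$. Both noises are bounded. We write $d_{TV}\in[0,1]$ for the total variation distance.

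\head{Theorem 4}
{\it In this model, the following bounds hold.
\begin{enumerate}
\item If $n\to\infty$ and $n=O(\sqrt d)$, then $\limsup_n\sup_{\theta,\theta'}d_{TV}(P_n,P_n')<1$. If $n=o(\sqrt d)$, this limit is $0$.
\item If $n<d$, then for every $\theta$, every noise and every estimator $\hat f$, at a new input $X$,
\[
E\left(\hat f(X)-f_\theta(X)\right)^2\geq\left(1-\frac{rn}d-\frac r{\sqrt{d-n}}\right)\Var g_\theta(G).
\]
\end{enumerate}}

\head{Proof}
Let $\Xi$, $\Xi'$ and $N$ be independent standard Gaussian matrices of sizes $n\times r$, $n\times r$ and $n\times(d-r)$. Let $O$ be an independent uniform orthogonal $d\times d$ matrix. Under both laws we can take $Y_l=g_\theta(\Xi_l)+g_{\theta'}(\Xi_l')$. The matrix of the inputs is then $[\Xi,N]O$ under $P_n$ and $[\Xi',N]O$ under $P_n'$.

For a fixed matrix $A$, the law of $AO$ depends only on $AA^T$. So, given $\Xi$ and $\Xi'$, it is enough to bound the distance between the laws of $\Xi\Xi^T+W$ and $\Xi'\Xi'^T+W$, where $W=NN^T$. This bound does not involve $\theta$ or $\theta'$.

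After a rotation of $\R^n$, the columns of $\Xi$ and $\Xi'$ lie in the first $2r$ coordinates. In the corresponding blocks, $S=W_{11}-W_{12}W_{22}^{-1}W_{21}$ is independent of $(W_{12},W_{22})$. It is a Wishart matrix of size $2r$ with $m=d-n+r$ degrees of freedom (\cite{Muirhead}, Theorem 3.2.10). The distance is therefore that between $S$ and $S+D$, where $D$ is the first block of $\Xi\Xi^T-\Xi'\Xi'^T$. With probability tending to $1$, the Frobenius norm of $D$ is at most $3rn$.

The central limit theorem for independent copies of a square integrable vector holds in total variation when some partial sum has a density \cite{Prokhorov}. So $(S-mI)/\sqrt m$ converges in total variation to a non-degenerate Gaussian law on symmetric matrices. The shift $D/\sqrt m$ is bounded if $n=O(\sqrt d)$, and it tends to $0$ if $n=o(\sqrt d)$. This proves the first claim.

For the second claim, we reveal to the estimator the inputs $X_l$, the noises and the vectors $U^TX_l$. Let $O$ now be uniform among the orthogonal maps which fix all the $X_l$. Given the revealed variables, $U$ and $OU$ are independent with the same law. So the Bayes risk is
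\[
\frac12E\left(g_\theta(U^TX)-g_\theta((OU)^TX)\right)^2\geq\left(1-E\Vert U^TOU\Vert_{op}\right)\Var g_\theta(G).
\]
We have used Gebelein's inequality (see \cite{Janson}): the correlation between functions of two jointly Gaussian standard vectors is at most the operator norm of their cross-covariance. Let $\Pi$ be the projection on the span of the $X_l$. Then
\[
U^TOU=U^T\Pi U+U^T(I-\Pi)O(I-\Pi)U.
\]
The first term is positive semi-definite, with mean trace $rn/d$. Each entry of the second term has a second moment at most $1/(d-n)$. Hence $E\Vert U^TOU\Vert_{op}\leq rn/d+r/\sqrt{d-n}$. $\blacksquare$

\medskip
Suppose that some estimator satisfied the conclusion of Theorem 3 with $n=O(\sqrt d)$. Since $U$ may change with $n$ in any way, it would also be consistent for a random $U$. Draw $\theta$ and $\theta'$ independently, with different numbers of units. By dominated convergence, the mean error probability would tend to $0$ under both $P_n$ and $P_n'$, which contradicts the first claim. The same argument applies to the variance of the noise, since $\Var g_\theta(G)\neq\Var g_{\theta'}(G)$ almost surely.

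Now take $n$ of order $d^{3/4}$, with $k^0\geq2$ and weights that satisfy {\bf (A3)} and {\bf (A5)}. By the second claim, no predictor is asymptotically better than a constant. Yet the centered law of an integrable noise and the number of hidden units are both estimated consistently.

\section{Conclusion}
Identifying an MLP can be much cheaper than predicting with it. Suppose that the noise is independent and additive, and that the last hidden layer has at least two generic tanh units. Under {\bf (A1)}--{\bf (A3)}, the centered law of an integrable noise can be estimated when $n/\sqrt d\to\infty$. If the noise has a finite variance, so can the overfitting of any fitted model. Under {\bf (A5)}, the same contrast with another penalization gives the number of hidden units. Neither task is possible in general when $n=O(\sqrt d)$.

Some questions remain open. Our proofs use compactness and analytic continuation, so they give no rate, and the constant in front of $\sqrt d$ may be very large. We have not studied the numerical minimization of (\ref{pen}). We do not know whether Theorem 2 holds for a single unit and every law of the inputs. Finally, the independence of the noise is essential to the method, and the proof of Theorem 1 uses the differential equation of $\tanh$. It covers the logistic function, by an affine change, but not other transfer functions.

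\section*{Appendix}
A function $g$ is of exponential type if $|g(t)|\leq Ce^{C|t|}$ for some $C$. We have used the following classical facts.
\begin{description}
\item{\bf (F1)} If the quotient of two entire functions of exponential type is entire, it is of exponential type (Lindel\"of). An entire function of exponential type without zeros has the form $e^{c_0+ct}$ (Hadamard). See \cite{Levin}.
\item{\bf (F2)} Let $g$ be continuous and of exponential type on $\{\re t\geq0\}$, and holomorphic inside. Suppose that $g(iy)=O(e^{-\alpha y})$ for $y>0$ and $g(iy)=O(e^{\beta|y|})$ for $y<0$, with $\beta<\alpha$. Then $g=0$. This is Carlson's theorem (\cite{Titchmarsh}, section 5.8) applied to $g(t)e^{-i(\alpha+\beta)t/2}$, which decreases exponentially on the whole imaginary axis.
\item{\bf (F3)} An entire function $h$ of exponential type, bounded on $\R$ and such that $|h(iy)|\leq e^{o(|y|)}$, is constant. Indeed, let $\eta>0$. By the Phragm\'en--Lindel\"of principle, $h(t)e^{i\eta t}$ is bounded in the two upper quadrants, and then it is at most $\sup_\R|h|$ in modulus in the upper half-plane. Let $\eta\to0$, do the same in the lower half-plane, and apply Liouville's theorem.
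\item{\bf (F4)} The image of a complex analytic set of dimension at most $p$ under a holomorphic map into $\C^m$ is contained in a countable union of complex submanifolds of dimension at most $p$ (see \cite{Chirka}). If $p<m$, this image meets $\R^m$ in a Lebesgue null set, because each submanifold is locally contained in the zero set of a non-zero holomorphic function.
\end{description}

\end{document}
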